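# ON THE GAIN FROM VARIABLE SPLITTING IN SEMIDEFINITE BOUNDS FOR ℓ₁-CONSTRAINED PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far variable splitting can improve the basic semidefinite programming (SDP) bound for maximizing a positive semidefinite quadratic form over the unit vectors $x\in\mathbb R^n$ with $\|x\|_1^2\le k$. For the doubly nonnegative relaxation and each integer $k\ge4$, the largest improvement factor over all dimensions is exactly $(4k-4)/(3k-2)$. Then we prove that level $r$ of Parrilo's copositive hierarchy gains at most a factor $81(r+1)^2$ on every instance, and that the order $r^2$ is best possible when $n$ and $k$ are unrestricted. Finally, we add $n$ linear complementarity equations to the doubly nonnegative relaxation. For $1<k\le n$, the largest gain then has order $\min\{\sqrt k,\sqrt{n/k}\}$. On explicit instances, the hierarchy needs level $\Omega(n^{1/8})$ to match these equations.

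**Keywords.** Sparse principal component analysis, semidefinite programming, doubly nonnegative relaxation, copositive hierarchy.

**Mathematics Subject Classification.** 90C20, 90C22.

## 1. Introduction

Equivalent formulations of a nonconvex problem may lead to different semidefinite programming (SDP) relaxations. Before solving a larger relaxation, one would like to know how much it can gain over a smaller one. We consider this question for

$$\mathrm{QPL2L1}(Q):\quad \max\{x^TQx:\ \|x\|_2=1,\ \|x\|_1^2\le k\},$$

where $1\le k\le n$. This is the $\ell_1$ relaxation of sparse principal component analysis (PCA), and it is NP-hard [10]. The basic bound is due to d'Aspremont *et al.* [5], see also [11]:

$$\mathrm{SDP}(Q):\quad \max\{Q\bullet X:\ \operatorname{tr}X=1,\ e^T|X|e\le k,\ X\succeq0\}.$$

Alternatively, one can write $x=Ay$ with $A=[I\ \ {-I}]$ and $y\ge0$, as Bomze *et al.* [2] did for the $\ell_1$ ball. Put $\widetilde Q=A^TQA$. Lifting gives, up to scaling, the doubly nonnegative relaxation of Xia [19]:

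$$\mathrm{DNN}(Q):\quad \max\{\widetilde Q\bullet Y:\ A^TA\bullet Y=1,\ e^TYe=k,\ Y\succeq0,\ Y\ge0\}.$$

Theorem 3.2 of [19] asserts that these two bounds coincide. Xia, Gong and Han [20] refuted this by a numerical example with $n=6$, in which the bounds differ by about $3.5\%$. They also introduced the relaxation with complementarity equations

$$\mathrm{CDNN}(Q):\quad \max\{\widetilde Q\bullet Y:\ A^TA\bullet Y=1,\ e^TYe\le k,\ Y\succeq0,\ Y\ge0,\ Y_{i,n+i}=0\ \forall i\}.$$

It was suggested in [19] that DNN could be improved by the methods used to strengthen doubly nonnegative relaxations. A standard such method is Parrilo's hierarchy [14]. Let $\mathcal K^r$ be the cone of symmetric matrices $M$ for which $(\sum_iw_i^2)^r\sum_{i,j}M_{ij}w_i^2w_j^2$ is a sum of squares. Level $r$ is

$$\mathrm P_r(Q):\quad \inf\{\mu+k\lambda:\ \lambda ee^T+\mu A^TA-\widetilde Q\in\mathcal K^r\}.$$

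Level $0$ is the dual of DNN.

Earlier quantitative results compare a relaxation with the true optimum. Bomze and de Klerk [1] bounded the additive error of copositive hierarchies on the simplex. Gap instances for the basic SDP appear in [3, 9], and sum-of-squares lower bounds for random sparse PCA instances appear in [12, 16]. Closest in spirit is the work of Mohanty, Raghavendra and Xu [13], who lift suitable degree-two solutions over the hypercube to degree four. We know of no sharp comparison among the bounds defined above.

We determine how much each of them can gain over the basic bound. Write $v(\cdot)$ for the optimal value and assume $Q\succeq0$. Our main result is that

$$v(\mathrm{SDP}(Q))\le81(r+1)^2\,v(\mathrm P_r(Q))$$

for all $n,k,r$ and $Q$, and that no factor below $(r+1)^2/2$ works for all instances. Thus every gap instance for the basic SDP keeps its gap at level $r$, up to a factor $O(r^2)$. At level $0$ the best universal factor is $4/3$. For CDNN, the best factor valid for all $k$ has order $n^{1/4}$.

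Section 2 treats DNN, Section 3 the hierarchy, and Section 4 CDNN. Section 5 concludes.

Throughout, $Q\succeq0$. Adding $tI$ to $Q$ adds $t$ to every bound, so the results apply to any symmetric $Q$ if values are measured from $\lambda_{\min}(Q)$. We write $e$ for an all-ones vector, $e_i$ for a coordinate vector, $\bullet$ for the trace inner product and $\circ$ for the entrywise product. The order $\ge$, the absolute value and the positive and negative parts $(\cdot)_\pm$ are entrywise. The Chebyshev polynomial of degree $N$ is $T_N$.

## 2. The doubly nonnegative relaxation

We begin by rewriting the relaxations with matrices of order $n$. Then we compute the gain at level $0$.

### 2.1. Reformulations

**Lemma 2.1.** *The value $v(\mathrm{DNN}(Q))$ is the maximum of $Q\bullet X$ over the pairs $(X,Z)$ with*

$$X\succeq0,\quad \operatorname{tr}X=1,\quad Z\succeq0,\quad Z\ge|X|,\quad e^TZe\le k.\tag{2.1}$$

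*The value $v(\mathrm{CDNN}(Q))$ is obtained by adding $Z_{ii}=X_{ii}$ for all $i$.*

*Proof.* Given $Y$, take $X=AYA^T$ and $Z=|A|Y|A|^T$. Given $(X,Z)$, take

$$Y=\tfrac14\left(|A|^TZ|A|+A^TXA\right)=\frac14\begin{bmatrix}Z+X&Z-X\\Z-X&Z+X\end{bmatrix}.$$

In both cases $e^TYe=e^TZe$ and $Z_{ii}-X_{ii}=4Y_{i,n+i}$. The objective and the remaining constraints correspond. For DNN, we reach $e^TZe=k$ by adding a nonnegative multiple of $ee^T$ to $Z$. □

Consequently,

$$v(\mathrm{QPL2L1}(Q))\le v(\mathrm{CDNN}(Q))\le v(\mathrm{DNN}(Q))\le v(\mathrm{SDP}(Q)).$$

The middle inequality was left unproved in [20].

The cone $\mathcal K^0$ consists of the sums of a positive semidefinite and a nonnegative matrix [14]. It contains $ee^T$ in its interior, so conic duality gives $v(\mathrm P_0(Q))=v(\mathrm{DNN}(Q))$. Matrices in $\mathcal K^r$ are copositive. Testing at $y=e$ and $y=e_i$ shows that every feasible pair of $\mathrm P_r(Q)$ satisfies

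$$\lambda\ge0,\qquad \lambda+\mu\ge\max_iQ_{ii}\ge0.\tag{2.2}$$

We shall also use the inequality

$$\sum_{i:\,d_i>0}\frac{(Xe_i)(Xe_i)^T}{d_i}\preceq X\qquad\text{for }X\succeq0,\ d=|X|e.\tag{2.3}$$

To see it, delete the zero rows and columns and put $D=\operatorname{Diag}(d)$. Diagonal dominance gives $X\preceq D$. Hence $M=D^{-1/2}XD^{-1/2}$ satisfies $M^2\preceq M$, which is (2.3).

### 2.2. The exact gain

**Theorem 2.2.** *For $Q\succeq0$ we have $v(\mathrm{SDP}(Q))\le\frac43v(\mathrm{DNN}(Q))$. If $k\ge4$, then*

$$v(\mathrm{SDP}(Q))\le\frac{4k-4}{3k-2}\,v(\mathrm{DNN}(Q)).\tag{2.4}$$

*For every integer $k\ge4$, equality holds in (2.4) for some $n$ and some nonzero $Q\succeq0$.*

*Proof.* Let $\lambda ee^T+\mu A^TA-\widetilde Q=R+S$ with $R\succeq0$ and $S\ge0$. Taking congruences by $A/2$ and $|A|/2$, we get

$$\mu I-Q=\tfrac14A(R+S)A^T,\qquad \lambda ee^T=\tfrac14|A|(R+S)|A|^T.$$

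Put $U=-ASA^T/4$ and $P=|A|R|A|^T/(4\lambda)$. If $\lambda=0$, the second identity forces $|A|R|A|^T=0$ and $U=0$, and we put $P=0$. Then

$$Q\preceq\mu I+U,\qquad |U_{ij}|\le\lambda(1-P_{ij}),\qquad P\succeq0,\qquad |P_{ij}|\le1.$$

Let $X$ be feasible for $\mathrm{SDP}(Q)$. Suppose that we find $X'$ with

$$X'\succeq\alpha X,\qquad\operatorname{tr}X'=1,\qquad\sum_{i,j}(1-P_{ij})|X'_{ij}|\le k.\tag{2.5}$$

Then $\alpha\,Q\bullet X\le Q\bullet X'\le\mu+k\lambda$, which proves the factor $1/\alpha$.

Put $\tau=\sum_iX_{ii}P_{ii}\in[0,1]$. For $0\le c\le\alpha$ with $c\tau\le1-\alpha$, define

$$X'=\alpha X+c\,X\circ P+(1-\alpha-c\tau)I/n.$$

It has trace one, and $X'\succeq\alpha X$ by the Schur product theorem. In the sum in (2.5), the diagonal contributes at most $1$. The other entries contribute at most $(k-1)m(c)$, where

$$m(c)=\max_{|t|\le1}(\alpha+ct)(1-t)=\begin{cases}2(\alpha-c),&c\le\alpha/3,\\(\alpha+c)^2/(4c),&c\ge\alpha/3.\end{cases}$$

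The choice $\alpha=3/4$, $c=1/4$ gives $m(c)=1$ and proves the first assertion.

Now let $k\ge4$, $\alpha=(3k-2)/(4k-4)$ and $\beta=1-\alpha\le\alpha/3$. If $\alpha\tau\le\beta$, take $c=\alpha$, for which $m(c)=\alpha\le1$. Otherwise take $c=\beta/\tau\in[\beta,\alpha]$. By Jensen's inequality, the diagonal then contributes

$$\sum_iX_{ii}(\alpha+cP_{ii})(1-P_{ii})\le(\alpha+c\tau)(1-\tau)=1-\beta/c.$$

So it remains to show

$$(k-1)(m(c)-1)\le\beta/c\qquad(\beta\le c\le\alpha).\tag{2.6}$$

For $c\le\alpha/3$, put $s=c/\beta\ge1$. The left side equals $1-(k-2)(s-1)/2\le2-s\le1/s$, as required. For $c\ge\alpha/3$, (2.6) reads $(k-1)\big((\alpha+c)^2/4-c\big)\le\beta$. This left side is convex in $c$. It is at most $\beta$ at $c=\alpha/3$ by the previous case, and it is negative at $c=\alpha$. This proves (2.4).

For sharpness we use Huang's signed cube [8]. Let

$$H_0=(0),\qquad H_{j+1}=\begin{bmatrix}H_j&I\\I&-H_j\end{bmatrix},$$

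and put $w=(k-1)^2$, $n=2^w$ and $H=H_w$. Then $H^2=wI$, and $|H|$ is the adjacency matrix of the $w$-cube. The matrix $Q=I+H/(k-1)$ has eigenvalues $0$ and $2$. Since $Q/n$ is feasible and has value $2$, we have $v(\mathrm{SDP}(Q))=2$.

Let $s\in\{\pm1\}^n$ describe the bipartition of the cube. Every pair in (2.1) satisfies

$$H\bullet X\le|H|\bullet Z\le\tfrac12(ee^T-ss^T)\bullet Z\le k/2.$$

Thus $v(\mathrm{DNN}(Q))\le(3k-2)/(2k-2)$, and equality holds in (2.4). □

## 3. Parrilo's hierarchy

We first lift every solution of the basic SDP to level $r$, at a loss of order $r^2$. Then we exhibit instances on which this loss is necessary.

Let $\mathcal C_\ell$ be the convex cone generated by the polynomials $y^\alpha p(y)^2$ of degree at most $\ell$, where $y\in\mathbb R^{2n}$ and $\alpha\in\mathbb Z_+^{2n}$. We need two facts.

**(F1)** If $M\in\mathcal K^r$, then $(e^Ty)^r\,y^TMy\in\mathcal C_{r+2}$.

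**(F2)** If $y^TMy$ agrees with an element of $\mathcal C_{r+2}$ on the hyperplane $e^Ty=1$, then $M\in\mathcal K^r$.

Fact (F1) follows from the description of even sums of squares in [21]. For (F2), homogenize each $p$ with $e^Ty$ and raise each term to degree $r+2$ by a power of $e^Ty$. The resulting form equals $(e^Ty)^ry^TMy$, and it becomes a sum of squares on substituting $y_i=w_i^2$.

### 3.1. An upper bound for every instance

The factor $r^2$ comes from the following weighted form of Markov's inequality.

**Lemma 3.1.** *For $N\ge1$ there are nodes $0=\xi_0<\dots<\xi_N=1$ and weights $\omega_j\ge0$ with $\sum_j\omega_j(1+\xi_j)^N\le1$ such that every polynomial $h$ of degree at most $N$ satisfies*

$$|h'(0)|\le5N^2\sum_{j=0}^N\omega_j|h(\xi_j)|.$$

*Proof.* Let $\tau_j=(1-\cos(j\pi/N))/4$ and $\xi_j=\tau_j/(1-\tau_j)$. Lagrange interpolation gives $p'(0)=\sum_jc_jp(\tau_j)$ for $\deg p\le N$, where $c_j$ has sign $(-1)^{j-1}$. Taking $p(\tau)=T_N(1-4\tau)$ yields $\sum_j|c_j|=4N^2$.

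Now take $p(\tau)=(1-\tau)^Nh(\tau/(1-\tau))$, for which $h'(0)=p'(0)+Nh(0)$. Both assertions follow with

$$\omega_0=\frac{|c_0|+N}{5N^2},\qquad\omega_j=\frac{|c_j|(1-\tau_j)^N}{5N^2}\quad(j\ge1),$$

because $1+\xi_j=1/(1-\tau_j)$. □

We next construct a random vector $y$ from a Gaussian part and a Poisson part. The Gaussian part carries the given SDP solution, but may make coordinates of $y$ negative. The Poisson part prevents the polynomials in $\mathcal C_{r+2}$ from detecting this.

**Proposition 3.2.** *Let $W\succeq0$ with $e^T|W|e=1$. Let $r\ge0$ and $\varepsilon=1/(80(r+1)^2)$. There is a random vector $y\in\mathbb R^{2n}$ with finite moments and $m:=e^Ty\ge1$ such that*

$$\mathbb Ef(y)\ge0\qquad\text{for all }f\in\mathcal C_{r+2},\tag{3.1}$$

$$\varepsilon W\preceq W':=\frac{\mathbb E[m^r(Ay)(Ay)^T]}{\mathbb E\,m^{r+2}}\preceq W.\tag{3.2}$$

*Proof.* Put $N=r+1$ and take $\xi_j,\omega_j$ from Lemma 3.1. Let $d=|W|e$, so that $\sum_id_i=1$. We may assume $d>0$, since for a zero row of $W$ we can set $y_i=y_{n+i}=0$. For $\sigma=\pm1$ define

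$$a_i=\frac{We_i}{d_i},\qquad u_{i\sigma}=\frac12\begin{pmatrix}(\sigma a_i)_+\\(\sigma a_i)_-\end{pmatrix}+\frac14\begin{pmatrix}e_i\\e_i\end{pmatrix}.$$

Since $\|a_i\|_1=1$, we have

$$u_{i\sigma}\ge0,\qquad e^Tu_{i\sigma}=1,\qquad Au_{i\sigma}=\tfrac12\sigma a_i,\qquad u_{i+}-u_{i-}=\tfrac12A^Ta_i.\tag{3.3}$$

For $1\le j\le N$, let $\nu_{i\sigma j}$ be Poisson with mean $d_i\omega_j/(2\xi_j)$. Let $g$ be a centered Gaussian vector with covariance $\varepsilon W$. Take all of these independent, and set

$$\bar y=\sum_{i,\sigma}\Big(\frac{d_i}2+\sum_{j=1}^N\xi_j\nu_{i\sigma j}\Big)u_{i\sigma},\qquad y=\bar y+A^Tg.$$

Then $m=1+\sum_{i,\sigma,j}\xi_j\nu_{i\sigma j}\ge1$, and $m$ is independent of $g$. We use the Poisson and Gaussian identities [4, 17], valid for polynomials $F$:

$$\mathbb E[\nu F(\nu)]=\mathbb E\nu\cdot\mathbb EF(\nu+1),\qquad\mathbb E[g_iF(g)]=\varepsilon\sum_jW_{ij}\,\mathbb E\,\partial_jF(g).\tag{3.4}$$

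To prove (3.1), we show by induction on $|\alpha|$ that $\mathbb E[y^\alpha p(y)^2]\ge0$ whenever the degree is at most $N+1$. This is clear for $\alpha=0$. Otherwise write the polynomial as $y_lF(y)$, where $l\in\{i,n+i\}$ and $F=y^\beta p^2$ has degree at most $N$.

For a fixed vector $w\ge0$, the polynomial $F(y+w)$ is a nonnegative combination of terms $y^{\beta'}p(y+w)^2$ with $|\beta'|\le|\beta|$. By induction, $\mathbb EF(y+w)\ge0$. In particular,

$$h_\sigma(\xi)=\mathbb EF(y+\xi u_{i\sigma})$$

is a polynomial of degree at most $N$ that is nonnegative for $\xi\ge0$. The Poisson identity gives

$$\mathbb E[\bar y_lF(y)]=\sum_{i',\sigma}\frac{d_{i'}}2(u_{i'\sigma})_l\Big(\mathbb EF(y)+\sum_{j=1}^N\omega_j\,\mathbb EF(y+\xi_ju_{i'\sigma})\Big).$$

All terms are nonnegative, and we keep those with $i'=i$. Using $(u_{i\sigma})_l\ge1/4$, $\omega_0\le1$ and Lemma 3.1, we obtain

$$\mathbb E[\bar y_lF(y)]\ge\frac{d_i}8\sum_\sigma\sum_{j=0}^N\omega_jh_\sigma(\xi_j)\ge\frac{d_i}{40N^2}\big(|h_+'(0)|+|h_-'(0)|\big).$$

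On the other hand, the Gaussian identity and (3.3) give

$$\mathbb E[g_iF(y)]=\varepsilon d_i\,\mathbb E\big[(A^Ta_i)^T\nabla F(y)\big]=2\varepsilon d_i\big(h'_+(0)-h'_-(0)\big).$$

Since $y_l=\bar y_l\pm g_i$ and $2\varepsilon=1/(40N^2)$, it follows that $\mathbb E[y_lF(y)]\ge0$. This proves (3.1).

We turn to (3.2). From $m+\xi_j\le m(1+\xi_j)$ and Lemma 3.1,

$$\sum_{j=1}^N\omega_j\,\mathbb E(m+\xi_j)^\ell\le\mathbb E\,m^\ell\qquad(0\le\ell\le N).\tag{3.5}$$

By (3.4), the left side equals $\mathbb E\,m^{\ell+1}-\mathbb E\,m^\ell$. Therefore

$$\mathbb E\,m^r\le\mathbb E\,m^{r+2}\le4\,\mathbb E\,m^r.\tag{3.6}$$

Put $\eta_{ij}=\nu_{i+j}-\nu_{i-j}$, so that $Ay=2g+\frac12\sum_{i,j}\xi_j\eta_{ij}a_i$. Exchanging $\nu_{i+j}$ and $\nu_{i-j}$ preserves the joint law and $m$, and changes the sign of $\eta_{ij}$ alone. Hence all mixed terms in $\mathbb E[m^r(Ay)(Ay)^T]$ vanish. The same symmetry and (3.4) give

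$$\mathbb E[m^r\eta_{ij}^2]=2\,\mathbb E[m^r\eta_{ij}\nu_{i+j}]=\frac{d_i\omega_j}{\xi_j}\,\mathbb E(m+\xi_j)^r.$$

It follows that

$$\mathbb E[m^r(Ay)(Ay)^T]=4\varepsilon(\mathbb E\,m^r)W+\frac14\Big(\sum_{j=1}^N\xi_j\omega_j\,\mathbb E(m+\xi_j)^r\Big)\sum_id_ia_ia_i^T.$$

By (2.3), (3.5) and $\xi_j\le1$, the second term lies between $0$ and $\frac14(\mathbb E\,m^r)W$ in the semidefinite order. As $4\varepsilon+\frac14\le1$, (3.6) now yields (3.2). □

**Theorem 3.3.** *For all $Q\succeq0$, $1\le k\le n$ and $r\ge0$,*

$$v(\mathrm{SDP}(Q))\le81(r+1)^2\,v(\mathrm P_r(Q)).$$

*Proof.* Let $X$ and $(\lambda,\mu)$ be feasible for the two problems. If $k\le81$, then (2.2) gives $Q\bullet X\le k\max_iQ_{ii}\le81(\mu+k\lambda)$.

Let $k>81$. Put $\kappa=e^T|X|e\le k$ and apply Proposition 3.2 to $W=X/\kappa$. By (F1) and (3.1),

$$\mathbb E\big[m^r\big(\lambda m^2+\mu\|Ay\|_2^2-(Ay)^TQ(Ay)\big)\big]\ge0,$$

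that is, $Q\bullet W'\le\lambda+\mu\operatorname{tr}W'$. With (3.2) and $\lambda\ge0$, this gives

$$\varepsilon\,Q\bullet X\le k\lambda+\max\{\mu,0\}\le\frac k{k-1}(\mu+k\lambda).$$

The last step uses $(k-1)\lambda\le\mu+k\lambda$, which follows from (2.2). Finally, $k/(k-1)\le81/80$. □

### 3.2. Sharpness of the order $r^2$

For each prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Let $B$ be the adjacency matrix of its collinearity graph. We use the following classical facts [15, Sects. 1.2 and 3.1].

- The graph has $n_q=(q+1)(q^3+1)$ vertices and is regular of degree $q(q^2+1)$.
- The eigenvalues of $B$ on $e^\perp$ are $q-1$ and $-(q^2+1)$.
- Two adjacent vertices have $q-1$ common neighbors, and two nonadjacent vertices have $q^2+1$.
- Three pairwise nonadjacent vertices have $q+1$ common neighbors. Hence any three distinct vertices have at most $q+1$.

Define

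$$G=\Big(1-\frac1{q^2}\Big)I-\frac{q+1}{q^2}B+\frac1{q^2}ee^T,\qquad k_q=2(q^2+1).$$

Each row of $G$ has a diagonal entry $1$, $q(q^2+1)$ entries $-1/q$ and $q^4$ entries $1/q^2$. So $Ge=0$ and $|G|e=k_qe$. The eigenvalues of $G$ are $0$ and $(q+1)^2/q$. For $k=k_q$ the matrix $G/n_q$ is therefore feasible, and

$$v(\mathrm{SDP}(G))=(q+1)^2/q\ge q.\tag{3.7}$$

The certificate below uses the Fejér kernel. For a related use of polynomial kernels to obtain $1/r^2$ rates, see [7].

**Theorem 3.4.** *For $n=n_q$, $k=k_q$ and $r\ge1$,*

$$v(\mathrm P_r(G))\le\frac{2q}{(r+1)^2}+O\big((r+1)\sqrt q\big),$$

*with an absolute implied constant. Consequently, for every $r\ge0$,*

$$\frac{(r+1)^2}2\le\sup_{n,\ k,\ 0\ne Q\succeq0}\frac{v(\mathrm{SDP}(Q))}{v(\mathrm P_r(Q))}\le81(r+1)^2.$$

*Proof.* Put $N=r+1\ge2$. Write $f\le_\ell g$ if $g-f$ agrees on $e^Ty=1$ with an element of $\mathcal C_\ell$. Note that $\mathcal C_\ell\,\mathcal C_{\ell'}\subseteq\mathcal C_{\ell+\ell'}$. Introduce the vectors of linear forms

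$$x=Ay,\qquad z=|A|y,\qquad t=Bx,\qquad s=Bz.$$

Expanding in $y$ shows that $\pm x_ix_j\le_2z_iz_j$.

By the Markov–Lukács theorem [18, Thm. 1.21.1], a polynomial $f(u)$ of degree at most $\ell$ that is nonnegative on $[0,1]$ is a sum of terms $u^a(1-u)^bp(u)^2$ of degree at most $\ell$. Both $s_i$ and $e^Ty-s_i$ have nonnegative coefficients in $y$. Hence $0\le_\ell f(s_i)$ for every such $f$.

Consider the polynomial of degree $N-1$ given by

$$\varphi(u)=\frac{1-T_N(1-2u)}{2N^2u},\qquad\text{so that}\qquad\varphi(\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta}.$$

On $[0,1]$ we have $0\le\varphi\le1$ and $u\varphi(u)\le N^{-2}$. Markov's inequality for $2\varphi-1$ gives $|\varphi'|\le(N-1)^2$. Since $\varphi(0)=1$, also $1-\varphi(u)\le N^2u$. Therefore, for any $\gamma>0$,

$$-x_it_i\,\varphi(s_i)\ \le_{N+1}\ z_is_i\,\varphi(s_i)\ \le_{N+1}\ \frac{z_i}{N^2},$$

$$-x_it_i\big(1-\varphi(s_i)\big)\ \le_{N+1}\ \Big(\gamma x_i^2+\frac{t_i^2}{4\gamma}\Big)\big(1-\varphi(s_i)\big)\ \le_{N+1}\ \gamma x_i^2+\frac{N^2}{4\gamma}s_it_i^2.$$

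Summing over $i$, and writing $i\sim c$ for adjacency, we get

$$-x^TBx\ \le_{N+1}\ \frac1{N^2}+\gamma\|x\|_2^2+\frac{N^2}{4\gamma}\sum_cz_c\sum_{i\sim c}t_i^2.\tag{3.8}$$

Fix a vertex $c$, and let $n_{cjl}$ be the number of common neighbors of $c,j,l$. Then

$$\sum_{i\sim c}(t_i-x_c)^2=\sum_{j,l\ne c}n_{cjl}\,x_jx_l\ \le_2\ (q^2+1)\sum_{j\ne c}x_j^2+q+1.$$

Together with $t_i^2\le_22x_c^2+2(t_i-x_c)^2$, this gives

$$\sum_{i\sim c}t_i^2\ \le_2\ 4q^3\|x\|_2^2+4q.$$

We multiply by $z_c$ and substitute in (3.8), which is allowed because $N+1\ge3$. The choice $\gamma=Nq^{3/2}$ yields

$$-x^TBx\ \le_{N+1}\ \frac1{N^2}+\frac N{\sqrt q}+2Nq^{3/2}\|x\|_2^2.$$

Since $(e^Tx)^2\le_21$, we conclude that $x^TGx\le_{N+1}\lambda+\mu\|x\|_2^2$ for

$$\lambda=\frac1{q^2}+\frac{q+1}{q^2}\Big(\frac1{N^2}+\frac N{\sqrt q}\Big),\qquad\mu=1+\frac{2N(q+1)}{\sqrt q}.$$

By (F2), this pair is feasible for $\mathrm P_r(G)$. Its value is $\mu+k_q\lambda=2q/N^2+O(N\sqrt q)$.

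For $r\ge1$, the lower bound on the supremum follows from (3.7) as $q\to\infty$. For $r=0$ it is trivial. The upper bound is Theorem 3.3. □

## 4. The complementarity equations

Each fixed level of the hierarchy gains at most a constant factor. We now show that the gain of CDNN is unbounded, and find its order for all $n$ and $k$. The bound $\sqrt k$ below adapts the column rounding idea of [3]. The use of $G\bullet Z\ge0$ is the positivity argument familiar from spherical codes [6].

**Theorem 4.1.** *Let $1<k\le n$. Every $Q\succeq0$ satisfies*

$$v(\mathrm{SDP}(Q))\le\min\Big\{\sqrt k,\sqrt{\tfrac{n-1}{k-1}}\Big\}\,v(\mathrm{CDNN}(Q)).$$

*Conversely, some nonzero $Q\succeq0$ of order $n$ satisfies*

$$v(\mathrm{SDP}(Q))\ge\tfrac1{48}\min\big\{\sqrt k,\sqrt{n/k}\big\}\,v(\mathrm{CDNN}(Q)).$$

*Proof.* Put $V=v(\mathrm{CDNN}(Q))$ and let $X$ be feasible for $\mathrm{SDP}(Q)$. We use the form of CDNN in Lemma 2.1.

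Let $d=|X|e$ and, for $d_i>0$, let $b_i=Xe_i/\sqrt{d_i}$. Define

$$X_1=\sum_ib_ib_i^T,\qquad Z_1=\sum_i|b_i||b_i|^T,\qquad C=\operatorname{Diag}(Z_1e).$$

We have $e^TZ_1e=\sum_id_i\in[1,k]$. Both $(X_1,Z_1)$ and $(C,C)$ satisfy all constraints of CDNN except possibly the trace constraint. By (2.3), $\operatorname{tr}X_1\le1\le\operatorname{tr}C$, so some convex combination of the two pairs is feasible. Diagonal dominance gives $C\succeq X_1$, and hence $Q\bullet X_1\le V$. Also $Q_{ii}\le V$. By the Cauchy–Schwarz inequality,

$$Q\bullet X=\sum_i\sqrt{d_i}\,e_i^TQb_i\le\Big(\sum_id_iQ_{ii}\Big)^{1/2}(Q\bullet X_1)^{1/2}\le\sqrt k\,V.$$

For the second upper bound, put $a=(k-1)/(n-1)$ and $\delta_i=\sqrt{X_{ii}}$, and let $D$ be the diagonal part of $X$. Let $R_{ij}=X_{ij}^2/(\delta_i\delta_j)$, with $0/0=0$. Then $R\le|X|$, and $R\succeq0$ by the Schur product theorem. Define

$$X_2=\sqrt a\,X+(1-\sqrt a)D,\qquad Z_2=\tfrac12\big(a\,\delta\delta^T+R+(1-a)D\big).$$

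Both matrices are positive semidefinite with diagonal part $D$. The arithmetic–geometric mean inequality gives $Z_2\ge|X_2|$. Since $(e^T\delta)^2\le n$,

$$e^TZ_2e\le1+\tfrac12a(n-1)+\tfrac12(k-1)=k.$$

Thus $(X_2,Z_2)$ is feasible, and $V\ge Q\bullet X_2\ge\sqrt a\,Q\bullet X$.

For the converse, let $\rho=\min\{\sqrt k,\sqrt{n/k}\}$. If $\rho<4$, take $Q=I$. Otherwise choose a power of two $q$ with $\rho/4<q\le\rho/2$. Then $q\ge2$ and $k_q\le\frac52q^2\le k$. Put $b=\lfloor k/k_q\rfloor$. We have

$$k/b\le2k_q\le5q^2,\qquad bn_q\le kn_q/k_q\le kq^2\le n.$$

Let $E\in\mathbb R^{n\times n_q}$ have as its columns the indicator vectors of $n_q$ disjoint sets of size $b$, divided by $\sqrt b$. Then $E\ge0$ and $E^TE=I$. Take $Q=EGE^T$. The matrix $Q/n_q$ has trace one, and its absolute entries sum to $bk_q\le k$. As in (3.7), $v(\mathrm{SDP}(Q))\ge q$.

Let $(X,Z)$ be feasible for $\mathrm{CDNN}(Q)$ and put $\bar Z=E^TZE$. This matrix is positive semidefinite, with $\bar Z\ge|E^TXE|$ and $e^T\bar Ze\le k/b$. The complementarity equations give $\operatorname{tr}\bar Z\le\operatorname{tr}Z=1$. Since $G\bullet\bar Z\ge0$ and $|G|+G\le2I+2ee^T/q^2$,

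$$Q\bullet X\le|G|\bullet\bar Z\le(|G|+G)\bullet\bar Z\le2+\frac{2k}{bq^2}\le12.\tag{4.1}$$

The ratio of the two bounds is therefore at least $q/12\ge\rho/48$. □

In particular, the largest gain over all $k$ lies between $n^{1/4}/48$ and $(\sqrt n+1)^{1/2}$.

**Corollary 4.2.** *For $n=n_q$, $k=k_q$ and all $r\ge0$,*

$$v(\mathrm{QPL2L1}(G))\le v(\mathrm{CDNN}(G))\le7,\qquad v(\mathrm P_r(G))\ge\frac q{81(r+1)^2}.$$

*On these instances, $\mathrm P_r$ needs $r=\Omega(n^{1/8})$ to come within a fixed factor of CDNN or of the true optimum.*

*Proof.* With $b=1$ and $k=k_q$, (4.1) gives the bound $2+2k_q/q^2\le7$. The second estimate follows from (3.7) and Theorem 3.3. Finally, $n_q=\Theta(q^4)$. □

## 5. Conclusion

We have compared the basic SDP bound for QPL2L1 with its variable-splitting relaxations for positive semidefinite objectives. The supremum of the gain is $4/3$ for the doubly nonnegative relaxation and $\Theta(r^2)$ for level $r$ of Parrilo's hierarchy. With the complementarity equations it is $\Theta(n^{1/4})$ in dimension $n$. So $n$ linear equations can improve the bound by more than any fixed level of the hierarchy.

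Theorem 3.3 concerns the hierarchy $\mathrm P_r$, in which $\|x\|_2=1$ enters through a scalar multiplier. By Corollary 4.2, the theorem fails once complementarity is imposed. We do not know whether it holds when the norm constraint has a polynomial multiplier. The best constant in front of $(r+1)^2$ also remains open for $r\ge1$.
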